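# BOUNDARY VELOCITY CONTROL THROUGH ONE SMALL HOLE CAN PRODUCE ARBITRARILY MANY STEADY FLOWS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The steady Navier–Stokes equations without body force are considered in an arbitrary smooth bounded domain of $R^2$ or $R^3$, at an arbitrary viscosity. Smooth boundary data with no net flux through any boundary component are given, together with an arbitrarily small open piece of the boundary. It is shown that, for every $N$, a suitable smooth blowing and suction through this piece produces at least $N$ smooth nondegenerate steady flows. The control has zero net flux and leaves the tangential velocity unchanged; its amplitude is not restricted. Consequently, in every such domain, minimization of the dissipation over a suitable segment of controls can have arbitrarily many local minima. For a suitable segment of vector-valued controls, the constraint qualification of Gunzburger, Hou, and Svobodny fails at a local minimum.

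**Key words.** Navier–Stokes equations, boundary control, nonuniqueness, Jeffery–Hamel flow, Leray–Schauder degree

**AMS subject classifications.** 35Q30, 76D03, 76D55, 49K20

## 1. Introduction.

In boundary velocity control one prescribes $g$ in the system

$$-\nu\Delta u+u\cdot\nabla u+\nabla p=0,\quad \nabla\cdot u=0\ \text{ in }\Omega,\qquad u=g\ \text{ on }\Gamma=\partial\Omega. \tag{1.1}$$

The aim is to make the dissipation $J(u)=\frac\nu2\int_\Omega|\nabla u+\nabla u^T|^2dx$ small. Gunzburger, Hou, and Svobodny [10] derived a minimum principle for this problem and applied it to blowing and suction through holes in a wall.

Their multiplier rule depends on a hypothesis, property C, which is automatic when the linearization of (1.1) is invertible. Their computation assigns one flow to each control. Both points lead to the same question: in a given geometry, does the control determine the flow? One might hope that it does when the domain is simple and the actuator is a single small hole.

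We show that there is no such geometry. In every smooth bounded domain, the disk and the ball included, a suitable normal velocity on any prescribed piece of the wall produces as many steady flows as desired (Theorem 1). The control is necessarily large. The only conditions on the remaining boundary data are smoothness and Leray's flux condition.

Solutions of (1.1) are unique for small data and finite in number for generic data [7], [17]. The classical examples of nonuniqueness, due to Velte [20] and Yudovich [21], are rotating flows in special domains. The computer-assisted example [1] uses a body force and Navier boundary conditions in a square. Recent constructions such as [3] and [8] concern rough solutions in domains without boundary. We know of no published result that gives even two smooth solutions of (1.1) in an arbitrary domain. The difficulty is that neither the shape of the domain nor a force is available for designing an unstable flow.

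The proof builds a decaying solution in a half-space whose linearization has Leray–Schauder index $-1$. A tiny copy of it, placed on the wall, reverses the index of every existing solution. The indices must still sum to one, so new solutions appear, and the step can be repeated (§2). The half-space solution is made from Jeffery–Hamel flows whose parameters vary slowly with $\log|x|$ (§§3 and 4). Finally, fine-scale blowing and suction replaces the tangential part of the control (§5).

Several ideas are borrowed. Spatial eigenvalues of Jeffery–Hamel flows between fixed walls were studied in [2]. The significance of a collision of spatial eigenvalues is familiar from absolute instability [16], and we exploit it by the weak-coupling argument of [18]. Slow motion through a family of exact solutions is a spatial version of quasi-static deformation [4]. Division by the base profile in §3 is a device from boundary layer theory [11], and §5 rests on a form of steady streaming [15].

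### 1.1. Notation.

Replacing $u$ by $u/\nu$, we take $\nu=1$. Let $D$ be $\Omega$ or $R^n_+$, let $d$ be the distance to $\partial D$, and put $\langle x\rangle=(1+|x|^2)^{1/2}$. The space $V(D)$ is the completion of the solenoidal test fields in the norm $\|\nabla\cdot\|_2$. It consists of all solenoidal fields with zero trace and finite Dirichlet integral [9].

Let $\mathcal Sf\in V(D)$ solve the Stokes problem with force $f$. For a solenoidal field $u$ put

$$K_uv=\mathcal S\operatorname{div}(u\otimes v+v\otimes u),\qquad L_u=I+K_u .$$

By the Hardy and Sobolev inequalities, the operator norm on $V(D)$ satisfies

$$\|K_u\|\le C\|d\,u\|_\infty,\qquad \|K_u\|\le C\|u\|_4\ \ (D=\Omega),\qquad \|K_u\|\le C\|u\|_3\ \ (n=3). \tag{1.2}$$

The *residual* of $u$ is $e=\mathcal S(-\Delta u+u\cdot\nabla u)$. For $z\in V(D)$, the field $u+z$ solves the Navier–Stokes equations exactly when

$$L_uz=-e-\mathcal S\operatorname{div}(z\otimes z). \tag{1.3}$$

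We solve such equations by contraction. If $Q$ is bilinear and $4\|Q\|\|z^0\|<1$, then $z=z^0+Q(z,z)$ has a solution with $\|z\|\le2\|z^0\|$.

If $K$ is compact and $I+K$ is invertible, we set $\operatorname{ind}(I+K)=(-1)^m$, where $m$ is the total algebraic multiplicity of the eigenvalues of $K$ in $(-\infty,-1)$. The index is locally constant and multiplicative. For $K$ of finite rank it is the sign of the determinant. The operators $I+AB$ and $I+BA$ are invertible together and have the same index.

## 2. The state equations: multiplicity of solutions.

Throughout, we make the following assumptions.

**(H)** $\Omega\subset R^n$, $n=2$ or $3$, is a bounded domain with $C^\infty$ boundary $\Gamma$, and $\nu>0$. The set $\Gamma_c\subset\Gamma$ is nonempty and relatively open. The field $g_0\in C^\infty(\Gamma)$ has zero flux through each component of $\Gamma$.

After shrinking $\Gamma_c$, we may assume that it is a connected coordinate patch. Let $\mathcal G$ be the space of smooth vector fields with compact support in $\Gamma_c$ and zero flux.

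**DEFINITION 1.** A solution $u$ is *nondegenerate* if $L_u$ is invertible. Its *index* is then $\operatorname{ind}L_u$. Data $g$ are *regular* if all solutions of (1.1) are nondegenerate.

**THEOREM 1.** *Assume* (H). *For every $N$ there is a scalar function $\phi\in C_c^\infty(\Gamma_c)$ with $\int_\Gamma\phi\,d\Gamma=0$ such that* (1.1) *with $g=g_0+\phi\,\mathbf n$ has at least $N$ smooth nondegenerate solutions of index $+1$ and at least $N$ of index $-1$.*

The main ingredient is the following object.

**DEFINITION 2.** A *cell* is a solution $U$ of the unforced steady Navier–Stokes equations, smooth in the closed half-space, such that $|U|+\langle x\rangle|\nabla U|\le C\langle x\rangle^{-1-\gamma}$ for some $\gamma>0$. No boundary condition is imposed.

By (1.2), $K_U$ is compact on $V(R^n_+)$ for every cell $U$.

**THEOREM 2.** *For $n=2$ and $n=3$ there is a nondegenerate cell of index $-1$.*

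We prove Theorem 2 in §§3 and 4. In this section we use it to obtain Theorem 1 with vector-valued controls.

### 2.1. Regular data.

For $g\in g_0+\mathcal G$, write $u$ as a solenoidal extension of $g$ plus $v\in V(\Omega)$. By the Leray–Hopf estimate [9], the solutions form a compact set as $g$ ranges over a compact subset of a finite-dimensional affine space. All solutions are smooth, and the Leray–Schauder degree of the equation for $v$ is one. Thus, for regular $g$, there are finitely many solutions and

$$\sum_u\operatorname{ind}L_u=1. \tag{2.1}$$

The next lemma is a localized form of [17].

**LEMMA 2.1.** *Let $\mathcal K$ be a point or a segment in $g_0+\mathcal G$. There is a finite-dimensional space $G\subset\mathcal G$ with the following property. At every solution with data $g+c$, where $g\in\mathcal K$ and $c\in G$ is small, the derivative of the equation with respect to $(v,c)$ is onto. In particular, for each $g\in\mathcal K$, the data $g+c$ are regular for almost every small $c$.*

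*Proof.* Let $u$ be a solution and let $L_u^*\xi=0$, that is,

$$-\Delta\xi-u\cdot\nabla\xi+\textstyle\sum_j\xi_j\nabla u_j+\nabla\pi=0,\qquad\nabla\cdot\xi=0,\qquad\xi|_\Gamma=0. \tag{2.2}$$

Suppose that $\xi$ also annihilates the derivatives in all directions $k\in\mathcal G$. Then $\int_\Gamma(\partial_{\mathbf n}\xi-\pi\mathbf n)\cdot k\,d\Gamma=0$ for these $k$. After a constant is added to $\pi$, we have $\partial_{\mathbf n}\xi-\pi\mathbf n=0$ on $\Gamma_c$. Hence $(\xi,\pi)$ extends by zero to a solution across $\Gamma_c$.

A solution of a Stokes system with bounded lower-order coefficients that vanishes on an open subset of a connected domain vanishes identically [6], [13]. So $\xi=0$. Since $L_u$ is Fredholm and the solution set is compact, finitely many directions $k$ suffice. The last assertion follows from Sard's theorem. □

### 2.2. Insertion of a cell.

**LEMMA 2.2.** *Let $u_1,\dots,u_m$ be distinct nondegenerate solutions with data $g\in g_0+\mathcal G$. There is $k\in\mathcal G$ such that the data $g+k$ admit distinct nondegenerate solutions $u_1',\dots,u_m'$ with $\operatorname{ind}L_{u_j'}=-\operatorname{ind}L_{u_j}$.*

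*Proof.* Place the origin in $\Gamma_c$ and parametrize $\Omega$ nearby by $\Lambda(y)=(y',y_n+H(y'))$, $y_n>0$, where $H(0)=0$ and $\nabla H(0)=0$. Let $U$ be the cell of Theorem 2 and let $U_\varepsilon(y)=\varepsilon^{-1}U(y/\varepsilon)$. Take a cutoff $\chi$, supported in a small fixed ball and equal to one near the origin, and set

$$\tilde U_\varepsilon=\chi U_\varepsilon+e_n\int_{y_n}^\infty(\nabla\chi\cdot U_\varepsilon)(y',s)\,ds,\qquad W_\varepsilon=(D\Lambda\,\tilde U_\varepsilon)\circ\Lambda^{-1}. \tag{2.3}$$

Both fields are solenoidal, and the integral term is $O(\varepsilon^\gamma)$ in $C^1$. Thus $k=W_\varepsilon|_\Gamma$ belongs to $\mathcal G$. Fix $u=u_j$.

*Step 1: the residual $e_\varepsilon$ of $u+W_\varepsilon$ tends weakly to zero in $V(\Omega)$.* Put $m_\varepsilon=\varepsilon^\gamma(\varepsilon+|x|)^{-1-\gamma}$. This function is bounded in $L^2(\Omega)$ and tends weakly to zero. Up to a constant it dominates $|U_\varepsilon|$, $|y||\nabla U_\varepsilon|$, and $|y||U_\varepsilon|^2$.

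By a cutoff and Bogovskii's operator, split a test field boundedly as $w=w_1+w_2$ in $V(\Omega)$. Here $w_1$ is supported where $\chi=1$, and $w_2$ vanishes in a fixed neighborhood of the origin. The contribution of $w_2$ is $O(\varepsilon^\gamma)\|\nabla w\|_2$. The pullback of $w_1$ is a solenoidal test field for the equation satisfied by $U_\varepsilon$. Subtracting that equation and using $D\Lambda=I+O(|y|)$, we obtain

$$|(\nabla e_\varepsilon,\nabla w)|\le C\int_\Omega m_\varepsilon\Big(|\nabla w_1|+\frac{|w_1|}{d}\Big)dx+C\varepsilon^\gamma\|\nabla w\|_2 .$$

Hardy's inequality gives the assertion.

*Step 2: for small $\varepsilon$, $L_{W_\varepsilon}$ is uniformly invertible and has index $-1$.* Rescale $\Omega$ to $\Omega/\varepsilon$, and let $K_\varepsilon$ be the rescaled operator. Let $v_\varepsilon,w_\varepsilon$ be bounded in $V(\Omega/\varepsilon)$. Along a subsequence they converge weakly, and locally in $L^2$, to fields $v,w\in V(R^n_+)$. By (1.2), the region $|x|>R$ contributes $O(R^{-\gamma}+\varepsilon^\gamma)$ to $(\nabla K_\varepsilon v_\varepsilon,\nabla w_\varepsilon)$. This quantity therefore converges to $(\nabla K_Uv,\nabla w)$.

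Approximate $K_U$ within $\delta$ by a finite-rank operator $F=\sum(\nabla\cdot,\nabla a_i)b_i$, where $a_i,b_i$ are solenoidal test fields in $R^n_+$. For small $\varepsilon$ the same formula defines $F$ on $V(\Omega/\varepsilon)$, and the preceding paragraph gives $\limsup\|K_\varepsilon-F\|\le\delta$. In both spaces $I+F$ is the same matrix on the span of the $a_i,b_i$, and it is the identity on the orthogonal complement. Taking $\delta$ small proves the claim.

*Step 3: correction.* The operators $K_{W_\varepsilon}$ are uniformly bounded, and $W_\varepsilon\to0$ locally uniformly in $\Omega$. Hence $K_{W_\varepsilon}^*\to0$ strongly. As $K_u$ is compact, $\|K_uK_{W_\varepsilon}\|\to0$, so

$$L_{u+W_\varepsilon}=L_uL_{W_\varepsilon}+o(1).$$

This operator is uniformly invertible and has index $-\operatorname{ind}L_u$.

The fields $z^0_\varepsilon=-L_{u+W_\varepsilon}^{-1}e_\varepsilon$ are bounded in $V(\Omega)$, and every weak limit lies in $\ker L_u=\{0\}$. Thus $z^0_\varepsilon\to0$ in $L^4$. Since $\|\nabla\mathcal S\operatorname{div}(z\otimes z)\|_2\le\|z\|_4^2$, contraction in $L^4$ solves (1.3), with $u+W_\varepsilon$ in place of $u$, and $\|z\|_4\to0$. By (1.2), adding $z$ preserves invertibility and the index. Finally, $u_i'-u_j'\to u_i-u_j$ in $L^4$, so the new solutions are distinct. □

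### 2.3. Counting.

**PROPOSITION 2.3.** *For every $N$ there are regular data in $g_0+\mathcal G$ with at least $N$ solutions of each index.*

*Proof.* Suppose that regular data have $m$ solutions of index $+1$. By (2.1), $m\ge1$. Lemma 2.2 gives data with $m$ nondegenerate solutions of index $-1$. These persist under the small change that makes the data regular (Lemma 2.1). By (2.1), there are now at least $m+1$ solutions of index $+1$. Repeat. □

## 3. Jeffery–Hamel flows.

In the half-plane, use the coordinates $(t,\theta)\in\Sigma=R\times(0,\pi)$, where $t=\log r$. Introduce a stream function by $ru_r=\psi_\theta$ and $ru_\theta=-\psi_t$. With $w=\psi_{tt}+\psi_{\theta\theta}$, the Navier–Stokes equations become

$$\mathcal N(\psi):=\big((\partial_t-2)^2+\partial_\theta^2\big)w-\psi_\theta(\partial_t-2)w+\psi_tw_\theta=0 .$$

The words *even* and *odd* refer to reflection about $\theta=\pi/2$. The map $\mathcal N$ preserves odd functions, and its derivative at an odd function preserves both parities.

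A *profile* is an even solution of

$$f'''+4f'+2ff'=0 \tag{3.1}$$

on $[0,\pi]$. Its odd primitive $F(\theta)$ satisfies $\mathcal N(F)=0$. We have $\mathcal N'(F)=P_f(\partial_t)$, where, with $\sigma=\lambda-2$,

$$P_f(\lambda)\varphi=(\partial_\theta^2+\sigma^2-\sigma f)(\varphi''+\lambda^2\varphi)+2f'\varphi'+\lambda f''\varphi .$$

We regard $P_f(\lambda)$ as a Fredholm operator of index zero from $H_0^2(0,\pi)$ to $H^{-2}(0,\pi)$. We call $\lambda$ an even (odd) *root* if there is a nonzero even (odd) null function. By Gårding's inequality there are no roots with $\operatorname{Re}\lambda$ bounded and $|\operatorname{Im}\lambda|$ large, locally uniformly in $f$.

The line $\operatorname{Re}\lambda=1$ corresponds to the space $V(R^2_+)$. We deform the profile and this line together until the line is pinched between two roots.

**PROPOSITION 3.1.** *There are a smooth path of profiles $f_s$, $0\le s\le1$, with $f_0=0$, and smooth real functions $\beta^e,\beta^o$ with $\beta^e(0)=\beta^o(0)=1$, with the following properties. Write $P_s=P_{f_s}$ and $\lambda_*=\beta^e(1)$.*

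(a) *For $s\le1$ there is no odd root on $\operatorname{Re}\lambda=\beta^o(s)$. For $s<1$ there is no even root on $\operatorname{Re}\lambda=\beta^e(s)$. For $s=1$ the only even root on that line is $\lambda_*$.*

(b) *On even functions, for $(s,\lambda)$ near $(1,\lambda_*)$,*

$$P_s(\lambda)^{-1}=\frac{R(s,\lambda)}{(\lambda-\beta^e(s))^2-\kappa(s)^2}.$$

*Here $R$ and $\kappa$ are continuous, $\kappa(s)>0=\kappa(1)$ for $s<1$, and $\Pi=R(1,\lambda_*)$ is real and has rank one.*

(c) *With $\dot P=\partial_sP_s(\lambda_*)|_{s=1}$, we have $\operatorname{tr}(\Pi\dot P)\ne0$.*

*Proof. Step 1: constant profiles.* For $f=0$ and nonintegral $\lambda$, the even and odd root conditions are $\lambda\tan\frac{\pi\lambda}2=\sigma\tan\frac{\pi\sigma}2$ and the same equation with cotangents. Neither has such a solution. Also, $\lambda=1$ is not a root, because the quadratic form of $P_0(1)$ is $\|\varphi''+\varphi\|_2^2$. So there are no roots with $1\le\operatorname{Re}\lambda<2$.

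Now let $f\equiv\Phi\ge0$, and suppose that $\lambda=2+i\tau$, $\tau\neq0$, is a root. Extend the null function by zero. Let $\mathbb E$ denote the average with respect to the normalized measure $|\hat\varphi(\xi)|^2d\xi$, and put $x=\xi^2+\tau^2$. Testing with $\varphi$ gives

$$\mathbb E\big[(x-4-4i\tau)(x+i\tau\Phi)\big]=0 .$$

The imaginary part says $\Phi(\mathbb Ex-4)=4\mathbb Ex>0$, so $\mathbb Ex>4$. The real part $\mathbb Ex^2-4\mathbb Ex+4\tau^2\Phi$ is then positive, a contradiction.

At $\lambda=2$ the equation is $\varphi''''+4\varphi''=0$, and the kernel is spanned by the even function $\sin^2\theta$. This root is algebraically simple, since

$$(\partial_\lambda P_f(2)\sin^2\theta,\sin^2\theta)=-\pi(\Phi+2)\ne0 .$$

*Step 2: oscillating profiles.* Let $\Phi$ be large and $k^2=2\Phi+4$. Put

$$f=\Phi h,\qquad h(\theta)=1+k^{-1}Z\big(k(\theta-\pi/2)\big),$$

where $Z''+Z+\Phi k^{-3}Z^2=0$, $Z(0)=a$, and $Z'(0)=0$. Then $h''+k^2(h-1)+\Phi(h-1)^2=0$, and differentiation gives (3.1).

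The quadratic term in the equation for $Z$ has coefficient $O(1/k)$, and its first-order average vanishes. By the averaging theorem, $(Z,Z')(x)=a(\cos x,-\sin x)+O(1/k)$ for $|x|\le k\pi/2$, locally uniformly in $a\in\mathbb C$. Thus, as $\Phi\to\infty$, $h'$ stays bounded and

$$h\to1\ \text{uniformly},\qquad h'\rightharpoonup0,\qquad (h')^2\rightharpoonup a^2/2 . \tag{3.2}$$

Set $\varphi=hq$ and $\mu=\Phi\sigma$. Using (3.1) and $\lambda^2+\sigma^2=4+2\lambda\sigma$, we write $P_f(\lambda)\varphi=0$ as

$$\big(hq'''+3(h'q')'+4hq'+2\lambda\sigma(hq)'-\mu h^2q'\big)'=\lambda^2(\mu h^2-\sigma^2h)q . \tag{3.3}$$

Let $y_1=q$, $y_2=q'$, and $y_3=hq''+3h'q'$, and let $y_4$ be the expression differentiated on the left of (3.3). Then

$$\begin{aligned}y_1'&=y_2,\qquad y_2'=(y_3-3h'y_2)/h,\qquad y_4'=\lambda^2(\mu h^2-\sigma^2h)y_1,\\ y_3'&=y_4+h'(y_3-3h'y_2)/h+(\mu h^2-4h)y_2-2\lambda\sigma(h'y_1+hy_2).\end{aligned}$$

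For bounded $(\mu,a)$ the coefficients are bounded, and they converge weakly by (3.2). Hence the fundamental matrices converge uniformly. The limit system is equivalent to

$$q''''+(4+b)q''=\mu(q''+4q),\qquad b=3a^2/2 . \tag{3.4}$$

The even roots are the zeros of the determinant $D_\Phi(\mu,a)$ of the map $(y_1,y_3)(\pi/2)\mapsto(y_1,y_2)(\pi)$, taken with $y_2=y_4=0$ at $\pi/2$. These determinants are holomorphic in $(\mu,a)$ and real for real arguments. They converge locally uniformly to the determinant $D_\infty$ of (3.4). The same holds for the odd roots.

*Step 3: no roots escape.* We claim that roots with $a$ real and bounded and $\operatorname{Re}\mu$ bounded have bounded $\mu$ as $\Phi\to\infty$. Normalize $\|q\|_2=1$. Testing (3.3) with $q$ gives

$$\begin{aligned}0={}&\int\big(h|q''|^2+h'q''\bar q'+3h'q'\bar q''-4h|q'|^2\big)-2\lambda\sigma\int\big(h|q'|^2+h'q\bar q'\big)\\&+\lambda^2\sigma^2\int h|q|^2+\mu\int h^2\big(|q'|^2-\lambda^2|q|^2\big).\end{aligned}$$

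Let $\tau=\operatorname{Im}\sigma$. Since $\operatorname{Re}\sigma=O(1/\Phi)$, we have $|\lambda\sigma|\le C(1+\tau^2)$ and

$$\operatorname{Re}(-2\lambda\sigma)\ge2\tau^2-C,\qquad\operatorname{Re}(\lambda^2\sigma^2)\ge-C\tau^2,\qquad\operatorname{Re}(-\mu\lambda^2)\ge3\Phi\tau^2-C .$$

Taking real parts and using Young's inequality, we find

$$\|q''\|_2^2+\Phi\tau^2\le C(1+\|q'\|_2^2+\tau^2).$$

As $\|q'\|_2^2\le\|q''\|_2$, it follows that $q$ is bounded in $H^2_0$ and $\sigma\to0$. If $|\mu|\to\infty$, divide the weak form of (3.3) by $\mu$. In the limit we get $q\in H_0^2$ with $\|q\|_2=1$ and $q''+4q=0$, which is impossible.

By Hurwitz's theorem, the roots in any fixed vertical strip of the $\mu$-plane therefore converge, with multiplicity, to those of (3.4).

*Step 4: the limit problem.* The quadratic form of (3.4) is

$$A(q)-b\|q'\|_2^2+\mu B(q),\qquad A(q)=\|q''\|_2^2-4\|q'\|_2^2,\quad B(q)=\|q'\|_2^2-4\|q\|_2^2 .$$

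If this form is positive definite for a real $\mu$, the vertical line through $\mu$ contains no root. Wirtinger's inequality for $q'$ shows that $A\ge0$ on $H_0^2$, with equality only for multiples of $\sin^2\theta$.

On nonzero odd functions in $H^2_0$, both $A$ and $B$ are positive. So for $b=0$ there are no odd roots with $\operatorname{Re}\mu\ge0$. By compactness, for $b$ in any bounded interval there is $\mu_o>0$ at which the form is positive definite on odd functions.

On even functions define, for real $\mu$,

$$m(\mu)=\min\frac{A(q)+\mu B(q)}{\|q'\|_2^2}.$$

The even solutions of (3.4) form a two-dimensional space. It contains a function $\cos\alpha(\theta-\pi/2)$, $\alpha\in\mathbb C$, and such a function never lies in $H^2_0$. Thus the eigenvalue $m(\mu)$ is simple, and $m$ is analytic and concave.

By the second-order perturbation formula, $m''(\mu)=0$ would require the minimizer to satisfy $q''+4q=cq''$ for some constant $c$. This is impossible in $H_0^2\setminus\{0\}$, so $m''<0$. Moreover, $m(0)=0$ and $m'(0)=-2$. Since $B$ takes positive values on even functions, $m\to-\infty$ as $\mu\to-\infty$. Hence $m$ has a nondegenerate maximum $b_*=3a_*^2/2>0$ at some $\mu_*<0$; we take $a_*>0$.

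There is no even root with $b<m(\operatorname{Re}\mu)$. If $b=m(\operatorname{Re}\mu)$, a null function must be a minimizer, and (3.4) then forces $\mu$ to be real. Near such a point, simplicity of the eigenvalue shows that $D_\infty$ is a nonvanishing multiple of $b-m(\mu)$.

*Step 5: the path.* By Weierstrass preparation, in a fixed neighborhood of $(\mu_*,a_*)$ and for large $\Phi$, $D_\Phi$ is a nonvanishing multiple of

$$(\mu-c(a))^2-\Delta(a).$$

The real analytic functions $c$ and $\Delta$ converge, with derivatives, to those of $D_\infty$. Hence $\Delta$ has a zero $a_\Phi\to a_*$ with $\Delta'(a_\Phi)<0$. Choose $\mu_o$ for the range $0\le b\le b_*+1$. Fix $a_1$ slightly below $a_*$, and then fix $\Phi$ large.

The profile first runs through the constants from $0$ to $\Phi$. Then $a$ increases from $0$ to $a_\Phi$. We pause the profile whenever a line has to be moved.

The odd line moves from $\operatorname{Re}\lambda=1$ to $2$ while $f=0$, and stays there along the constants. It moves to $\operatorname{Re}\mu=\mu_o$ while $a=0$, and stays there afterward.

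The even line moves to $\operatorname{Re}\lambda=2-\varepsilon_0$ while $f=0$, and stays there along the constants. Step 1 permits this for small $\varepsilon_0$. At $a=0$ it moves to $\operatorname{Re}\mu=\mu_*$. This is allowed because the only even root with $\mu_*\le\operatorname{Re}\mu\le0$ is the simple root $\mu=0$. The line stays there until $a=a_1$, where it lies between the two real roots $c\pm\sqrt\Delta$. It then moves to $\operatorname{Re}\mu=c(a_1)$ and follows $c(a)$.

Parametrize this path smoothly, with $s$ affine in $a$ near the end. Steps 1–4 give (a).

The even kernel at $(1,\lambda_*)$ is one-dimensional, because the matrix defining $D_\Phi$ is close to a nonzero matrix. Lyapunov–Schmidt reduction gives the formula in (b), with $\kappa^2=\Delta/\Phi^2$ and $R$ analytic. We have

$$P_sR=RP_s=\big((\lambda-\beta^e)^2-\kappa^2\big)I .$$

At $(1,\lambda_*)$ this gives $P_1\Pi=0$ and $\Pi P_1=0$. Differentiating in $s$ there gives $\dot P\Pi+P_1\dot R=c_0I$, where $c_0=-(\kappa^2)'(1)\ne0$. Since $P_1(\lambda_*)$ is not onto, $\Pi\ne0$, and so $\Pi$ has rank one. Multiplying by $\Pi$ gives $\Pi\dot P\Pi=c_0\Pi$. Hence $\operatorname{tr}(\Pi\dot P)=c_0$. □

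## 4. Construction of the cells.

### 4.1. Slowly varying operators.

Let $(X,Y)$ be $(H^4(\Sigma),L^2(\Sigma))$ or $(H_0^2(\Sigma),H^{-2}(\Sigma))$, restricted to one parity.

**LEMMA 4.1.** *Let $T_s:X\to Y$ be a compact continuous family of fourth-order differential operators with smooth coefficients independent of $t$. Suppose that each has a bounded right inverse (respectively, inverse). Then there are $\ell,\delta,C>0$ with the following property. Let $T:X\to Y$ be a bounded differential operator. Suppose that for each $t$-interval of length $4\ell$ there is an $s$ with $\|(T-T_s)\varphi\|\le\delta\|\varphi\|$ for all $\varphi$ supported in that interval. Then $T$ has a right inverse (respectively, inverse) of norm at most $C$.*

*Proof.* By compactness, the inverses $R_s$ can be chosen uniformly bounded. Take $\chi_j=\chi(t/\ell-j)$ with $\operatorname{supp}\chi\subset(-1,1)$ and $\sum\chi_j^2=1$, and let $s_j$ be the corresponding parameters. Put $\mathcal R=\sum\chi_jR_{s_j}\chi_j$. The commutators $[T_{s_j},\chi_j]$ are $O(1/\ell)$, and the supports have bounded overlap. Hence $T\mathcal R=I+O(\delta+1/\ell)$. In the invertible case the same holds for $\mathcal RT$. □

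The lemma applies in two ways.

First, $P_s(\partial_t):H^4\to L^2$ has a right inverse for every $s\in[0,1]$. Take the Fourier transform in $t$. For large frequencies solve the Dirichlet problem, and for bounded frequencies solve the initial value problem from $\theta=\pi/2$. This is where the freedom to choose the boundary velocity is used.

Second, $P_s(\partial_t+\beta):H_0^2\to H^{-2}$ is invertible in a parity class whenever the line $\operatorname{Re}\lambda=\beta$ contains no root of that parity.

### 4.2. Proof of Theorem 2 for $n=2$.

We construct two solutions whose linearizations have opposite indices.

*Step 1: the first solution.* Let $F_s$ be the odd primitive of $f_s$. Fix $\vartheta\in C_c^\infty(-2,2)$ with $0\le\vartheta\le1$ and $\vartheta=1$ on $[-1,1]$. For $s<1$ and small $\eta$, put

$$\Psi(t,\theta)=F_{s\vartheta(\eta t)}(\theta).$$

Then $\mathcal N(\Psi)$ is $O(\eta)$ and is supported in $|t|\le2/\eta$. Its $L^2$ norm is therefore $O(\eta^{1/2})$.

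By Lemma 4.1, $\mathcal N'(\Psi):H^4\to L^2$ has a right inverse on odd functions, bounded uniformly in $s$ and small $\eta$. Conjugation by $e^{\gamma\omega(t)}$, where the first four derivatives of $\omega\ge0$ are bounded, changes the operator by $O(\gamma)$. So for a fixed small $\gamma>0$ there are uniformly bounded right inverses in the spaces with these weights. The quadratic part of $\mathcal N$ is bounded from $H^4\times H^4$ to $L^2$, also with the weights.

Let $\omega$ be a smoothed distance to $[-2/\eta,2/\eta]$. Contraction gives an odd solution

$$\psi^0=\Psi+z_0,\qquad\|e^{\gamma\omega}z_0\|_{H^4}\le C\eta^{1/2}.$$

*Step 2: the second solution.* Let $\dot F=\partial_sF_s|_{s=1}$. Differentiating (3.1) shows that $\dot F$ solves the differential equation $P_1(0)\dot F=0$. Take $\chi\in C_c^\infty(R)$ with integral one. Then $P_1(\partial_t)(\chi\dot F)=\partial_te$ for a smooth odd function $e$ with compact support in $t$.

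Solve $P_1(\partial_t)z=e$ with $e^{\gamma\langle t\rangle}z\in H^4$. Set $\zeta=\chi*(\chi\dot F-\partial_tz)$, the convolution being in $t$. Then

$$P_1(\partial_t)\zeta=0,\qquad e^{\gamma\langle t\rangle}\zeta\in H^4,\qquad\int_R\zeta\,dt=\dot F . \tag{4.1}$$

For small real $\rho$,

$$\mathcal N(\psi^0+\rho\zeta)=\rho\big(\mathcal N'(\psi^0)-P_1(\partial_t)\big)\zeta+O(\rho^2).$$

In $L^2$ with weight $e^{\gamma\langle t\rangle}$, this is $o(\rho)$ as $(s,\eta,\rho)\to(1,0,0)$. A second contraction gives an odd solution

$$\psi^1=\psi^0+\rho(\zeta+z_1),\qquad\|e^{\gamma\langle t\rangle}z_1\|_{H^4}\to0 .$$

*Step 3: the linearizations.* In each parity class let $\beta$ be the corresponding function from Proposition 3.1. Define

$$\Theta(t)=\int_0^t\beta(s\vartheta(\eta t'))\,dt',\qquad T^i=e^{-\Theta}\mathcal N'(\psi^i)e^{\Theta}:H^2_0(\Sigma)\to H^{-2}(\Sigma).$$

One integration by parts shows that a change of $\psi$ changes this operator by at most a constant times the $C^2$ norm of that change. The change of operator is compact if the change of $\psi$ tends to zero in $C^2$ at infinity. Recall that $H^4(\Sigma)\subset C^2$.

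By Lemma 4.1 and Proposition 3.1(a), $T^0$ is invertible for fixed $s<1$ and small $\eta$, with a bound independent of $\eta$. In the odd class the bound is also independent of $s$. Since $T^1-T^0=O(\rho)$, the operator $(T^0)^{-1}T^1$ has index $+1$ in the odd class when $\rho$ is small.

Now consider the even class. Let $E$ be multiplication by $e^{-\gamma\langle t\rangle/2}$, and write $T^1-T^0=\rho\,EWE$. As $(s,\eta,\rho)\to(1,0,0)$, the operator $W$ converges in norm to the operator $W_*$ defined by

$$EW_*E=e^{-\lambda_*t}\big(\mathcal N'(\zeta)-\mathcal N'(0)\big)e^{\lambda_*t}.$$

The operator $(T^0)^{-1}T^1$ is invertible together with

$$I+\rho\,E(T^0)^{-1}E\,W, \tag{4.2}$$

and they have the same index.

Let $T_s=P_s(\partial_t+\beta^e(s))$. For fixed $s<1$, $T_s^{-1}E$ maps into a space with a small exponential weight. Also, $T^0-T_s$ is $O(\eta^{1/2})$ plus a bounded operator that vanishes on $|t|<1/\eta$. The resolvent identity therefore gives

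$$\|E(T^0)^{-1}E-ET_s^{-1}E\|\to0\quad\text{as }\eta\to0. \tag{4.3}$$

The Fourier symbol of $T_s^{-1}$ is uniformly bounded away from frequency $\tau=0$. Near $\tau=0$ it equals $-R(s,\beta^e+i\tau)/(\tau^2+\kappa^2)$. The factors $E$ make the contribution of each frequency a bounded operator, norm-continuous in $(s,\tau)$. Since $\kappa/(\tau^2+\kappa^2)\to\pi\delta_0$, we obtain, in operator norm as $s\to1$,

$$\kappa\,ET_s^{-1}E\to M,\qquad Me=-\tfrac12E\,\Pi\int_REe\,dt . \tag{4.4}$$

Let $\varphi$ span the range of $\Pi$. The expression $EW_*E\varphi$ is linear in $\zeta$ and its derivatives, with coefficients independent of $t$. By (4.1), its integral in $t$ is $\dot P\varphi$. So the rank-one operator $MW_*$ has trace $-c_0/2$, where $c_0=\operatorname{tr}(\Pi\dot P)\ne0$.

Choose $\rho=4\kappa(s)/c_0$. Take $s$ close to $1$ and then $\eta$ small. By (4.3) and (4.4), the operator (4.2) is as close as we wish to $I+(4/c_0)MW_*$, whose determinant is $-1$. Thus $(T^0)^{-1}T^1$ has index $-1$ in the even class.

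*Step 4: return to the half-plane.* Fix all parameters, and let $U^i$ be the velocity of $\psi^i$. Then

$$r|U^i|+r^2|\nabla U^i|\le C\min(r^\gamma,r^{-\gamma}),$$

so $K_{U^i}$ is compact. By Hardy's inequality, the stream functions of fields in $V(R^2_+)$ form the space $e^tH_0^2(\Sigma)$. In each parity class $\Theta(t)-t$ is bounded, because $\beta(0)=1$. Hence $e^\Theta H_0^2$ is the same space, with an equivalent norm.

It follows that $L_{U^0}$ and $L_{U^1}$ are invertible, and that $L_{U^0}^{-1}L_{U^1}$ has index $-1$. One of the two fields, say $U$, therefore has index $-1$.

For $h>0$ the translate $U(\cdot+he_2)$ is a cell, and $\|x_2(U(\cdot+he_2)-U)\|_\infty\to0$ as $h\to0$. By (1.2), this cell has index $-1$ for small $h$. □

### 4.3. Proof of Theorem 2 for $n=3$.

We bend a small planar cell $U$ of index $-1$ around a circle. In cylindrical coordinates put $y=(r-1,x_3)$. Define $\tilde U_\varepsilon$ by (2.3), with support in $|y|<1/2$, and set

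$$W_\varepsilon=r^{-1}\big(\tilde U_{\varepsilon,1}e_r+\tilde U_{\varepsilon,2}e_3\big).$$

This field is solenoidal in $R^3_+$. Let $V_a\subset V(R^3_+)$ consist of the fields invariant under rotation about the vertical axis. For $w\in V_a$, the planar field $r(w_r,w_3)$ is solenoidal.

Since $r=1+O(|y|)$, Step 1 of Lemma 2.2 applies with multiplication by $r^{-1}$ in place of $D\Lambda$. The residual $e_\varepsilon\in V_a$ tends weakly to zero and satisfies $|(\nabla e_\varepsilon,\nabla w)|\le C\|\nabla w\|_{L^2(B_2^+)}$. Thus $e_\varepsilon=\mathcal S\operatorname{div}F_\varepsilon$, where $F_\varepsilon$ is bounded in $L^2$ and supported in the half-ball $B_2^+$.

Step 2 of that lemma applies as well. After rescaling in $y$, the limit space is $V(R^2_+)\oplus\dot H^1_0(R^2_+)$, the second summand being the swirl. The additional zero-order terms in cylindrical coordinates are bounded by $C\|x_3^2W_\varepsilon\|_\infty$, which tends to zero. The limit operator is $L_U$ on the first summand. On the second it is the identity plus the compact skew operator with form $\int(U\cdot\nabla v)w$, and this has index $+1$. So $L_{W_\varepsilon}$ is uniformly invertible on $V_a$, with index $-1$.

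The gradient of the Stokes Green tensor of $R^3_+$ is $O(|x-x'|^{-2})$ [9]. The Stein–Weiss inequality [19] therefore gives

$$\|\langle x\rangle\mathcal S\operatorname{div}F\|_6\le C\|\langle x\rangle F\|_2 .$$

For rotation-invariant data the same bound holds, uniformly in $\varepsilon$, for $z=L_{W_\varepsilon}^{-1}\mathcal S\operatorname{div}F$. Indeed, $W_\varepsilon\otimes z$ has fixed compact support, and its $L^2$ norm is at most $C\|\nabla z\|_2\le C\|F\|_2$.

We use the norm $\|z\|_*=\|\langle x\rangle^{1/2}z\|_4$. It satisfies

$$\|\langle x\rangle z\otimes z\|_2\le\|z\|_*^2,\qquad\|z\|_3\le C\|z\|_*\le C\|\langle x\rangle z\|_6 .$$

As in Lemma 2.2, $L_{W_\varepsilon}^{-1}e_\varepsilon$ tends weakly to zero in $V_a$. It is also bounded in the weighted $L^6$ norm, so it tends to zero in $\|\cdot\|_*$. Contraction gives a smooth rotation-invariant solution $U'=W_\varepsilon+z$. By (1.2), its linearization has index $-1$ on $V_a$.

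The trace of $U'$ has compact support. On a fixed half-annulus, the rescaled solutions $RU'(R\,\cdot)$ are $O(R^{-1/2})$ in $L^6$. The local Stokes estimates, in the interior and at a flat no-slip boundary [12], improve this to a $C^1$ bound of the same order on a smaller half-annulus. So $U'$ is a cell.

It remains to treat perturbations that are not rotation-invariant. Put $U^h=U'(\cdot+he_3)$. A solution bounded by $M$ in a unit ball is analytic in the interior, with constants depending only on $M$ [14]. Since $|U'|\le C/x_3$, scaling gives

$$|\partial_3^jU'|\le C^{j+1}j!\,x_3^{-1-j}.$$

By (1.2), the map $h\mapsto K_{U^h}$ is analytic on $(0,\infty)$. It is continuous at $0$ and tends to zero at infinity. The analytic Fredholm theorem shows that $L_{U^h}$ is invertible on $V(R^3_+)$ outside a discrete subset of $(0,\infty)$.

Choose $h$ outside this set, and so small that the index on $V_a$ is still $-1$. The operator commutes with rotations. Each of its real generalized eigenspaces in $V_a^\perp$ is a representation of the circle group without nonzero fixed vectors, and so has even dimension. The index on $V(R^3_+)$ is therefore $-1$. □

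## 5. Application to blow holes.

### 5.1. Removal of the tangential control.

We first compute the slip produced by periodic blowing and suction on a flat wall. For $X\in R/2\pi\mathbb Z$ and $Y>0$, the stream function equation is $\Delta^2\psi=Q(\psi,\psi)$, where $Q(\psi,\chi)=\psi_Y\Delta\chi_X-\psi_X\Delta\chi_Y$. For real $a,b$ let

$$\psi_1=2a(1+Y)e^{-Y}\cos X+2b(1+2Y)e^{-2Y}\cos2X .$$

This function is biharmonic, and $\partial_Y\psi_1=0$ at $Y=0$.

For $j=2,3$, let $\psi_j$ be the exponentially decaying solution of $\Delta^2\psi_j=\sum_{i+l=j}Q(\psi_i,\psi_l)$ whose nonzero Fourier modes vanish at $Y=0$ together with their first derivatives. With a bar denoting the mean in $X$, the zero modes satisfy

$$\bar\psi_j''=-\sum_{i+l=j}\overline{\partial_X\psi_i\,\partial_Y\psi_l}.$$

In particular $\bar\psi_2=0$. Direct multiplication gives

$$Q(\psi_1,\psi_1)=-ab(24+32Y)e^{-3Y}\sin X+4a^2e^{-2Y}\sin2X+\cdots,$$

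where the omitted terms contain $\sin3X$ and $\sin4X$.

Write $\psi_2=\sum c_j(Y)\sin jX$. Then $c_2=a^2Y^2e^{-2Y}/8$. The operator $(\partial_Y^2-1)^2$ maps $(Y^3/24+Y^2/8)e^{-Y}$ to $Ye^{-Y}$, so by duality

$$\int_0^\infty c_1Ye^{-Y}dY=-ab\int_0^\infty(24+32Y)\Big(\frac{Y^3}{24}+\frac{Y^2}8\Big)e^{-4Y}dY=-\frac{31}{128}ab .$$

An integration by parts gives $\bar\psi_3'(0)=2\int_0^\infty\overline{\partial_X\psi_2\,\partial_Y\psi_1}\,dY$. Therefore

$$\partial_Y\psi_3|_{Y=0}=-2a\int_0^\infty c_1Ye^{-Y}dY-16b\int_0^\infty c_2Ye^{-2Y}dY=\frac{31-3}{64}a^2b=\frac7{16}a^2b . \tag{5.1}$$

**LEMMA 5.1.** *Let $u_1,\dots,u_m$ be distinct nondegenerate solutions with data $g\in g_0+\mathcal G$. Let $y$ be a coordinate function on $\Gamma_c$, and let $\alpha\in C_c^\infty(\Gamma_c)$. There is $k\in\mathcal G$ with tangential part $\alpha\nabla_\Gamma y$ such that the data $g+k$ admit $m$ distinct nondegenerate solutions with the same indices.*

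*Proof.* We write the proof for $n=3$. For $n=2$, the vector $\mathbf m$ below is a unit normal to the plane.

Let $\varrho=|\nabla_\Gamma y|$, $\mathbf e=\nabla_\Gamma y/\varrho$, and $\mathbf m=\mathbf e\times\nabla d$. Extend scalar functions, and the one-form associated with $\mathbf m$, by pullback under the nearest-point projection onto $\Gamma$. Then $\operatorname{curl}\mathbf m$ is normal to $\Gamma$.

Choose $a\in C_c^\infty(\Gamma_c)$ equal to one on $\operatorname{supp}\alpha$, and let $b=16\alpha/7$. For small $\ell$ put $\delta=\ell^{1/3}$, $X=y/\ell$, and $Y=\varrho d/\ell$. With a fixed cutoff $\chi(d)$ equal to one near $d=0$, define

$$\Psi=\delta\psi_1+\delta^2\psi_2+\delta^3\psi_3,\qquad W=\operatorname{curl}\big(\chi(d)\Psi\,\mathbf m\big).$$

Then $k=W|_\Gamma\in\mathcal G$. By (5.1), its tangential part is exactly $(\varrho/\ell)\Psi_Y\mathbf e=\alpha\nabla_\Gamma y$. Moreover,

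$$W=(\varrho/\ell)(\Psi_Y\mathbf e-\Psi_X\nabla d)+O(\delta e^{-cd/\ell}),$$

and each derivative costs at most a factor $C/\ell$.

Fix $u=u_j$, and insert $u+W$ in the equations, adding the rescaled pressures of the flat problem. The terms of order $\ell^{-3}\delta^i$, $i=1,2,3$, cancel. What remains is a force $f_\ell$ with

$$|f_\ell|\le C(\ell^{-3}\delta^4+\ell^{-2}\delta)e^{-cd/\ell}\le C\delta\ell^{-2}e^{-cd/\ell}.$$

By duality and the $W^{2,4/3}$ estimate for the Stokes problem [5], [9],

$$\|\mathcal Sf\|_4\le C\sup\big\{|(f,w)|:\ \nabla\cdot w=0,\ w|_\Gamma=0,\ \|w\|_{W^{2,4/3}}\le1\big\}.$$

For such $w$, the trace of $\nabla w$ on each surface $d=\text{const}$ near $\Gamma$ is bounded in $L^{4/3}$. The trace of $w$ is therefore $O(d)$ in that norm. It follows that

$$\|\mathcal Sf_\ell\|_4\le C\delta,\qquad\|K_Wz\|_4\le C\delta\ell^{-1}\ell^{3/4}\|z\|_4=C\ell^{1/12}\|z\|_4 .$$

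The operator $K_u$ maps $L^4$ into $V(\Omega)$. It is thus compact on $L^4$, and $L_u$ is invertible there. Contraction solves (1.3), with $u+W$ in place of $u$, and $\|z\|_4\le C\delta$.

Since $\|dW\|_\infty\le C\delta$, (1.2) shows that $L_{u+W+z}\to L_u$ on $V(\Omega)$. The indices are therefore unchanged. The differences of the new solutions converge in $L^4$ to the differences of the old ones, so they are distinct. □

*Proof of Theorem 1.* Take $g$ from Proposition 2.3. In coordinates on $\Gamma_c$, write the tangential part of $g_0-g$ as $\sum_{j=1}^{n-1}\alpha_j\nabla_\Gamma y_j$. Apply Lemma 5.1 once for each $j$. The resulting data differ from $g_0$ by a normal field in $\mathcal G$. □

### 5.2. The optimization problem.

Given a control set $\mathcal U\subset g_0+\mathcal G$, we minimize $J(u)$ over all solutions of (1.1) with $g\in\mathcal U$. As in [10], a *local minimum* is an admissible pair that is optimal among those whose state is close to it in $H^1$.

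*Property C* holds at $(\hat u,\hat g)$ if, for each solution of (2.2) at $\hat u$ with $\xi\neq0$, some $g\in\mathcal U$ satisfies

$$\int_\Gamma(\mathbf T(\xi,\pi)\mathbf n)\cdot(g-\hat g)\,d\Gamma<0 .$$

Here $\mathbf T$ is the stress tensor.

**THEOREM 3.** *Assume* (H).

(a) *For every $N$ there are $\phi\in C_c^\infty(\Gamma_c)$ with zero mean and $\epsilon>0$ such that, for $\mathcal U=\{g_0+\alpha\phi\mathbf n:|\alpha-1|\le\epsilon\}$, each control admits at least $N$ states and $J$ has at least $N$ local minima.*

(b) *There is a segment $\mathcal U\subset g_0+\mathcal G$ of positive length, with controls not necessarily normal, for which property C fails at a local minimum.*

*Proof.* (a) Take $\phi$ from Theorem 1. For small $\epsilon$, the implicit function theorem gives $N$ disjoint compact arcs of solutions over $\mathcal U$. Each is relatively open in the admissible set, so the minimum of $J$ on each arc is a local minimum.

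(b) Choose regular data $g'$, and then, by Proposition 2.3, regular data $g''$ with more solutions. Apply Lemma 2.1 and Sard's theorem to translate the segment $g_\alpha=(1-\alpha)g'+\alpha g''$ slightly. The solutions over $0\le\alpha\le1$ then form a compact analytic one-dimensional manifold. Its boundary consists of the solutions over $\alpha=0$ and $\alpha=1$, whose numbers are unchanged.

Some arc must have both ends over $\alpha=1$. On this arc, $\alpha$ attains a minimum $\alpha_0\in(0,1)$ at a solution $\hat u$. By analyticity, this is a strict local minimum of $\alpha$. Let $\mathcal U=\{g_\alpha:0\le\alpha\le\alpha_0\}$. Then $(\hat u,g_{\alpha_0})$ is isolated in the admissible set, so it is a local minimum of $J$.

The implicit function theorem shows that $L_{\hat u}$ is not invertible. Hence (2.2) has a solution $\xi\ne0$. All differences $g-g_{\alpha_0}$, $g\in\mathcal U$, are nonnegative multiples of one field. So the inequality in property C has no solution for at least one of $\xi$ and $-\xi$. □

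*Remark 1.* A solution of index $-1$ is linearly unstable. For large $\lambda$ the operator $L_u+\lambda\mathcal S$ is coercive and has index $+1$, so it must be singular for some $\lambda>0$. We do not claim that the solutions of index $+1$ are stable.

*Remark 2.* The hole and the viscosity are fixed in advance, but the profile $\phi$ depends on $N$. It is large and oscillatory, and the proof gives no useful bound on its size.
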